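# EXACT PROTECTION AS STORAGE: RECOVERING QUANTIZED MEMORIES FROM ONE FORGETTING-FREE UPDATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Projection methods for continual learning keep a subspace and discard the samples. A recent analysis shows that the samples become necessary if representations can reorganize arbitrarily and no extra plasticity may be lost. We show that, for quantized inputs and ReLU layers with generic real weights, exact protection can amount to storing the inputs even when nothing reorganizes. Under rank and overlap conditions on the gates, one single-sample projected update and the weights below it determine all $P$ protected inputs, up to positive scale, in polynomial time at any fixed depth. For a Gaussian first layer and well-conditioned inputs, this holds with high probability from width $P+1$, the first width at which a protected update exists. We then bound the storage of every learner for a Gaussian layer of width $m$ and uniform quantized inputs of dimension $n$, when $\log m\ll P\le cn$. Up to an explicit error, each input coordinate left unstored costs one direction of plasticity, and this rate is attained. The results require exact or polynomially many bits of arithmetic precision, and do not cover floating-point training.

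## 1 INTRODUCTION

A layer can learn without disturbing old associations if its updates vanish on the span of the old representations. Orthogonal weight modification (Zeng et al., 2019) and gradient projection memory (Saha et al., 2021) build on this fact. They retain a subspace in place of a buffer, and are therefore classed as replay-free.

The Storage, Compression, and Targets paper (Anonymous, 2026; henceforth SCT) asks when such a summary suffices. Its Theorem D.6 separates two regimes. While old representations are frozen, the stored span is enough. If the lower layers can move through a point-separating family of maps, a statistic that protects every memory set at no extra cost in plasticity must determine the inputs. The theorem also says that missing information costs plasticity, but gives no rate. Is reorganization really what makes the inputs necessary, and how much storage does a sacrifice of plasticity buy?

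We answer both questions for quantized inputs, such as pixel arrays. Our starting point is that a ReLU gate times an integer is an integer. If a direction $q$ protects the input $x$ behind a layer $W$, then

$$\sum_{r,i}\big(q_rW_{ri}\big)\,\big(\mathbf 1[\langle w_r,x\rangle>0]\,x_i\big)=0. \tag{1}$$

Each memory is thus an **integer relation** among numbers that can be read from the weights and the update. We prove that, for the projected update and generic weights, the memories generate all such relations on the active units. For an arbitrary protective direction, the space of relations has dimension below the width.

General memory lower bounds for continual learning are due to Knoblauch et al. (2020) and Chen et al. (2022). The closest work on inverting a feature span is that of Iurada et al. (2025). For smooth activations and random real inputs, they prove approximate identification at width $\omega(nP\log^2n)$, without a provably efficient decoder. After exchanging the roles of weights and inputs, Bakshi et al. (2019) invert a ReLU span in polynomial time for independent inputs at width $\mathrm{poly}(n,P)$. We need quantization and high precision. In return, we use a single vector orthogonal to the span, and the width does not depend on $n$. Gradient inversion (Dimitrov et al., 2024), including its lattice formulation (Li et al., 2024), recovers the current batch from a full gradient matrix, whereas we recover samples that are absent from the batch.

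The use of lattice reduction to find planted integer vectors follows Lagarias & Odlyzko (1985), Gamarnik et al. (2021) and Song et al. (2021). Our last decoding step is Jennrich's simultaneous diagonalization (Leurgans et al., 1993).

The paper makes three contributions.

- We determine the integer relations of a projected update under conditions on the gates. This gives a polynomial-time decoder at fixed depth for weights with a bounded density, which may depend on the data.
- For a Gaussian first layer and well-conditioned inputs, we show that plasticity and full recoverability begin at the same width, $P+1$.
- For a Gaussian first layer and uniform inputs with $\log m\ll P\le cn$, we determine the trade-off between storage and plasticity over all exact learners, up to an explicit error.

## 2 ONE UPDATE AS A REPLAY BUFFER

### 2.1 Forgetting-Free Updates

Let $\phi$ be the ReLU. Put $h_0(x)=x\in\mathbb R^n$ and $h_j(x)=\phi(W_jh_{j-1}(x))$ for $j\le\ell$, with widths $m_1,\dots,m_\ell=m$. A first-layer bias can be represented by a constant input coordinate. Write $\theta=(W_1,\dots,W_\ell)$, and let $d_j(x)=\mathbf 1[W_jh_{j-1}(x)>0]$ be the *gates*.

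We protect the layer that reads $h_\ell$. The memories are $x^1,\dots,x^P$ and the new sample is $x^0$. Set

$$h^\mu=h_\ell(x^\mu),\qquad d^\mu=d_\ell(x^\mu),\qquad \Phi=[h^1\cdots h^P],\qquad D=[d^1\cdots d^P].$$

Let $\Pi$ project onto $\mathcal M=\operatorname{range}\Phi$, and let $\Pi^\perp=\mathbb I-\Pi$. An update is forgetting-free exactly when its rows are orthogonal to $\mathcal M$. With error $e$ and step $\beta^{-1}$, gradient projection is

$$\Delta W=-\beta^{-1}e\,q^\top,\qquad q=\Pi^\perp h^0. \tag{2}$$

SCT's corrected rule HOPc, without its elastic term, is a multiple of (2) (SCT, Prop. D.2). A nonzero update of either kind discloses $\hat q=\pm q/\|q\|$.

**Assumption 2.1 (Gates).** The inputs $x^0,\dots,x^P$ are nonzero, pairwise non-parallel vectors in $\{-Q,\dots,Q\}^n$, and:

1. Each memory shares an active unit of layer $\ell$ with $x^0$. Each of the $P+1$ inputs activates at least two units in every hidden layer below $\ell$.
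2. $\Phi$ has rank $P$ after deleting any one row.
3. Either $D$ has rank $P$, or else $\ell=1$, the memories are linearly independent and the columns of $D$ are distinct.

Condition 2 says that the representations are independent and that protection freezes no unit's outgoing weights.

**Definition 2.2 (Diffuse Weights).** Let $\Lambda,R\ge1$ and $0<\delta<1/2$. A random $\theta\in\mathbb R^p$ is *$(\Lambda,R,\delta)$-diffuse* if there is an event $\mathcal E$ of probability at least $1-\delta$ on which $\theta\in[-R,R]^p$, and

$$\Pr(\mathcal E,\ \theta\in A)\le\Lambda\operatorname{vol}(A)/(2R)^p\quad\text{for every Borel set }A.$$

Only $\log\Lambda$ enters our bounds. It is polynomial for Gaussian weights. It remains polynomial after polynomially many sufficiently small gradient steps that stay in the cube (Remark B.2).

### 2.2 Memories as Integer Relations

Let $N=nm_1\cdots m_\ell$ be the number of paths from the input to layer $\ell$. For a tensor $Z\in\mathbb R^N$ indexed by paths, define $\operatorname{ev}_\theta Z\in\mathbb R^m$ by

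$$(\operatorname{ev}_\theta Z)_r=\sum_{\pi\text{ ending at }r}Z_\pi\,\theta_\pi,$$

where $\theta_\pi$ is the product of the weights along $\pi$. The *path tensor*

$$T^\mu=d_\ell(x^\mu)\otimes\cdots\otimes d_1(x^\mu)\otimes x^\mu$$

has integer entries and satisfies $\operatorname{ev}_\theta T^\mu=h^\mu$. Holding the $T^\mu$ fixed defines $\Phi$ and $q$ at other values of the weights. Let $J$ be the set of units of layer $\ell$ that are active on at least one of $x^0,\dots,x^P$.

**Proposition 2.3 (Relations of a Projected Update).** *Suppose Assumption 2.1 holds. Fix the $T^\mu$ and evaluate at weights that are algebraically independent over $\mathbb Q$. Then $q$ has support $J$. A rational tensor $Z$ supported on paths ending in $J$ satisfies $\langle q,\operatorname{ev}Z\rangle=0$ if and only if $Z\in\operatorname{span}\{T^1,\dots,T^P\}$.*

One real equation therefore cuts the rational tensors down to the $P$-dimensional span of the memories. The proof is in App. A.

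**Theorem 2.4 (Recovery from One Update).** *There is a deterministic algorithm with the following property. Let $\theta$ be $(\Lambda,R,\delta)$-diffuse. With probability at least $1-2\delta$, simultaneously for all $P$ and all inputs satisfying Assumption 2.1, we have $q\ne0$ and the algorithm outputs the primitive integer vector on the ray of each memory. It reads $Q,\Lambda,R,\delta$, and the entries of $\theta$ and $\hat q$ to*

$$B=O\Big(\ell m\big(mN(N+\log Q)+\log(\Lambda R/\delta)\big)\Big)$$

*binary places. Its running time is polynomial in $N$ and $B$.*

The proof is in App. B. The algorithm is not given $P$, the new sample, any label or the stored basis. If the inputs have a known constant coordinate or a known norm, their rays determine them exactly.

Anyone holding $\mathcal M$ can compute $q$ for a probe $x^0$. Under the hypotheses of the theorem, the stored span and the weights at which it was computed therefore cannot go stale. They yield the memories, and hence the correct span for any later weights.

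### 2.3 The Width at Which Memories Appear

**Proposition 2.5 (Gaussian Layers).** *Fix nonzero inputs in $\{-Q,\dots,Q\}^n$, and let $W_\ell$ have independent $\mathcal N(0,1)$ entries.*

*(a) Let $\ell=1$, and suppose the Gram matrix of the normalized $x^0,\dots,x^P$ has spectrum in $[1/\kappa,\kappa]$. With probability at least $1-C_\kappa e^{-c_\kappa P}$, the following holds. If $m\le P$, the only forgetting-free update is zero. If $m\ge P+1$, Assumption 2.1 holds.*

*(b) Let $\ell$ and $P$ be arbitrary. Fix lower layers in each of which every input activates at least two units. Suppose the angle between any two of the $h_{\ell-1}(x^\mu)$ has sine at least $\sigma>0$. If $m\ge CP(P+\log(1/\delta))/\sigma$, then Assumption 2.1 holds with probability at least $1-\delta$.*

See App. C. Part (a) shows that the width in Theorem 2.4 cannot be lowered. At $m=P+1$ the space $\mathcal M^\perp$ is a line, so the decoder works for every nonzero forgetting-free update, whatever rule produced it. Part (b) allows more memories than input dimensions.

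## 3 THE PRICE OF PROTECTION FOR ANY LEARNER

At larger widths, a learner could protect more than $\mathcal M$ in order to remember less. We now allow any such strategy.

Let $\ell=1$, and let $W=W_1$ be standard Gaussian and frozen. Draw the memories independently and uniformly from $\{-Q,\dots,Q\}^n$. A coordinate carries $\lambda=\log_2(2Q+1)$ bits, so a replay buffer takes $nP\lambda$ bits.

A *protector with plasticity $k$* sees $W$ and the memories and stores $S$ bits. From these bits and the exact $W$, it later produces a $k$-dimensional space $V\subseteq\mathbb R^m$ of update directions. It succeeds if $V\perp\mathcal M$. Shared randomness and unlimited computation are allowed. Independent representations leave $m-P$ free directions, so

$$w=m-P-k$$

is the plasticity given up. By Sauer's lemma there are at most $2^G$ gate vectors, where

$$G=\log_2\sum_{i\le n}\binom mi\le\min\{m,\ n\log_2(e+em/n)\}.$$

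**Theorem 3.1 (Storage–Plasticity Law).** *There are absolute constants $c,C>0$ such that the following holds. Let $C\log m\le P\le cn$ and $1\le k\le m-P$, and put $E=PG+Cn\lambda\sqrt{P\log m}$.*

*(a) With probability at least $3/4$, every $k$-dimensional $V\perp\mathcal M$ confines the tuple of memories to a list of at most $2^{w\lambda+E}$ tuples. The list depends only on $W$ and $V$.*

*(b) A protector that succeeds with probability at least $1/2$ has $S\ge(nP-w)_+\lambda-E-2$.*

*(c) There is a protector that always succeeds and has $S\le(nP-w)_+\lambda+PG+1$.*

The proof is in App. D. Suppose $P\gg\log m$, and either $m\ll n\lambda$ or $\log(2+m/n)\ll\lambda$. Then the optimal storage, as a fraction of a replay buffer, is

$$\Big(1-\frac{w}{nP}\Big)_++o(1). \tag{3}$$

**Narrow layers.** In this regime, if $m\ll nP$, keeping even one free direction costs almost the whole buffer. Representing $V$ by real numbers does not conceal the data, since part (a) makes no reference to an encoding.

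**Wide layers.** Once $w\ge nP$, the gates alone suffice, and the storage no longer depends on $Q$.

## 4 DISCUSSION

SCT places stored geometry and stored inputs at different levels of knowledge about the past (SCT, Table 4). Under our hypotheses these levels coincide, and an efficient algorithm passes from the first to the second. This is consistent with SCT's Theorem D.6, but needs no family of future representations. Theorem 3.1 also drops the requirement of full plasticity, and (3) gives the rate at which plasticity buys storage.

Two restrictions are essential. The first is quantization. For real inputs with $\ell=1$ and $m-P<n-1$, the equations $\Pi^\perp\operatorname{diag}(d^1)Wz=0$ have a solution not parallel to $x^1$. Generically, moving $x^1$ slightly along it leaves $\mathcal M$ unchanged.

The second is precision. Rounding a null vector supported on the first $P+1$ units gives one direction with relative leakage $\varepsilon$, using only $O(P\log(P/\varepsilon))$ bits. Theorem 3.1 therefore fails for moderate leakage. The precision $B$ in Theorem 2.4 is polynomial but far beyond floating point, and we have not optimized it.

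We leave open efficient decoding of arbitrary protective updates when $m>P+1$. The optimal storage is also open when the gate term $PG$ is not negligible.

## REFERENCES

Anonymous. Learning (and forgetting) as storage and compression. Under review at ICLR 2027, 2026.

A. Bakshi, R. Jayaram, and D. P. Woodruff. Learning two layer rectified neural networks in polynomial time. *COLT*, 2019.

L. Becchetti, M. Russo, and R. Skorupinski. Dimension-free rank lifting from random hyperplane arrangements. arXiv:2609.39855, 2026.

X. Chen, C. Papadimitriou, and B. Peng. Memory bounds for continual learning. *FOCS*, 2022.

D. I. Dimitrov, M. Baader, M. N. Müller, and M. Vechev. SPEAR: Exact gradient inversion of batches in federated learning. *NeurIPS*, 2024.

H. Flanders. On spaces of linear transformations with bounded rank. *J. London Math. Soc.*, 37, 1962.

D. Gamarnik, E. C. Kızıldağ, and I. Zadik. Inference in high-dimensional linear regression via lattice basis reduction and integer relation detection. *IEEE Trans. Inf. Theory*, 67, 2021.

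L. Iurada, S. Bombari, T. Tommasi, and M. Mondelli. A law of data reconstruction for random features (and beyond). arXiv:2509.22214, 2025.

J. Knoblauch, H. Husain, and T. Diethe. Optimal continual learning has perfect memory and is NP-hard. *ICML*, 2020.

J. C. Lagarias and A. M. Odlyzko. Solving low-density subset sum problems. *J. ACM*, 32, 1985.

A. K. Lenstra, H. W. Lenstra, and L. Lovász. Factoring polynomials with rational coefficients. *Math. Ann.*, 261, 1982.

S. E. Leurgans, R. T. Ross, and R. B. Abel. A decomposition for three-way arrays. *SIAM J. Matrix Anal. Appl.*, 14, 1993.

Q. Li, L. Luo, A. Gini, C. Ji, Z. Hu, X. Li, C. Fang, J. Shi, and X. Hu. Perfect gradient inversion in federated learning: A new paradigm from the hidden subset sum problem. arXiv:2409.14260, 2024.

A. M. Odlyzko. On subspaces spanned by random selections of ±1 vectors. *J. Combin. Theory A*, 47, 1988.

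G. Saha, I. Garg, and K. Roy. Gradient projection memory for continual learning. *ICLR*, 2021.

M. J. Song, I. Zadik, and J. Bruna. On the cryptographic hardness of learning single periodic neurons. *NeurIPS*, 2021.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

G. Zeng, Y. Chen, B. Cui, and S. Yu. Continual learning of context-dependent processing in neural networks. *Nature Machine Intelligence*, 1, 2019.

## A PROOFS ON INTEGER RELATIONS

In this appendix the weights are algebraically independent over $\mathbb Q$. Distinct paths give distinct monomials, so $\operatorname{ev}$ is injective on rational tensors. Condition 2 still holds, because a minor that is nonzero at the original weights is a nonzero integer polynomial.

**Notation.** Write $T^\mu=d^\mu\otimes t^\mu$. Let $g^\mu=\operatorname{ev}t^\mu$ be the evaluation through the first $\ell-1$ layers, so $g^\mu=x^\mu$ if $\ell=1$. Let $\mathbb F$ be the field generated over $\mathbb Q$ by the weights of those layers. The entries of $W=W_\ell$ are algebraically independent over $\mathbb F$, and we denote its rows by $w_r$.

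For a matrix $Y$ of the shape of $W$, put $W[Y]=(\langle w_r,Y_r\rangle)_{r\le m}$. With $Y^\mu=d^\mu g^{\mu\top}$ we have $h^\mu=W[Y^\mu]$. Let $\mathcal R$ be the real span of $Y^1,\dots,Y^P$.

**Lemma A.1 (Orthogonality Holds Row by Row).** *Let $Y,Y'$ have entries in $\mathbb F$, and put $p=\Pi^\perp W[Y]$, $p'=\Pi^\perp W[Y']$ and $a=\Phi^+W[Y']$. If $\langle p,p'\rangle=0$, then for every $r$ with $p_r\ne0$,*

$$p'_r=0\qquad\text{and}\qquad Y'_r=\sum_{\mu=1}^Pa_\mu Y^\mu_r.$$

*Proof.* Regard $f=\langle\Pi^\perp W[Y],\Pi^\perp W[Y']\rangle$ as a function of $W$, with $\Pi$ also varying. It is a rational function over $\mathbb F$ that vanishes at an algebraically independent point, so it vanishes identically.

Put $b=\Phi^+W[Y]$ and freeze $a,b$ at their present values. Let $\tilde Y=Y-\sum b_\mu Y^\mu$ and $\tilde Y'=Y'-\sum a_\mu Y^\mu$. Replacing $Y,Y'$ by these matrices does not change the function $f$, so

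$$f=\langle W[\tilde Y],W[\tilde Y']\rangle-\langle\Pi W[\tilde Y],\Pi W[\tilde Y']\rangle.$$

At the present point, $W[\tilde Y]=p$ and $W[\tilde Y']=p'$. Both factors of the second term vanish there, so its gradient is zero. Differentiating in $w_r$ gives

$$p_r\tilde Y'_r+p'_r\tilde Y_r=0.$$

The inner product with $w_r$ gives $2p_rp'_r=0$. If $p_r\ne0$, then $p'_r=0$, and hence $\tilde Y'_r=0$. □

**Lemma A.2 (Descent Through the Layers).** *Let $t=d_j\otimes\cdots\otimes d_1\otimes x$, where $x\neq0$ is rational and each $d_i$ is a 0/1 vector with at least two ones. If $y$ is a rational tensor and $\operatorname{ev}y=a\operatorname{ev}t$ for a real $a$, then $y=at$.*

*Proof.* We induct on $j$. The case $j=0$ is immediate. Write $t=d_j\otimes t'$, let $y_r$ be the slices of $y$, and put $g=\operatorname{ev}t'\ne0$ and $g_r=\operatorname{ev}y_r$. With $w_r$ now the rows of $W_j$, the hypothesis is

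$$\langle w_r,g_r\rangle=a\,(d_j)_r\langle w_r,g\rangle.$$

For inactive $r$, injectivity of $\operatorname{ev}$ gives $y_r=0$. For active $r$, choose an active $s\ne r$. Then

$$\langle w_r,g_r\rangle\langle w_s,g\rangle=\langle w_r,g\rangle\langle w_s,g_s\rangle.$$

By algebraic independence we may compare coefficients in $w_r,w_s$, which gives $g_r\otimes g=g\otimes g_s$. So $g_r$ is a multiple of $g$. The multiple is $a$, since $\langle w_r,g\rangle\ne0$. By induction, $y_r=at'$. □

**Proof of Proposition 2.3.** By Lemma A.2 and condition 1, the nonzero vectors $g^0,\dots,g^P$ are pairwise non-parallel. By conditions 1 and 3, one of the families $(d^\mu)_{\mu\ge1}$, $(g^\mu)_{\mu\ge1}$ is independent, and the other is nonzero and pairwise non-parallel. A combination of the $Y^\mu$ with at least two nonzero coefficients thus has rank at least two. Hence

$$\text{every matrix of rank at most one in }\mathcal R\text{ is a multiple of one of }Y^1,\dots,Y^P. \tag{4}$$

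Let $E^r$ have a single nonzero entry, equal to 1, in row $r$. Then $W[E^r]$ is a nonzero multiple of the unit vector $e_r$.

*Step 1: if $Y$ has entries in $\mathbb F$ and $W[Y]\in\mathcal M$, then $Y\in\mathcal R$.* Condition 2 gives $e_r\notin\mathcal M$, so $(\Pi^\perp e_r)_r=\|\Pi^\perp e_r\|^2\ne0$. Apply Lemma A.1 to $(E^r,Y)$ for each $r$. The coefficients $a$ do not depend on $r$, so $Y=\sum a_\mu Y^\mu$.

*Step 2: the support $J'$ of $q$ equals $J$.* Clearly $J'\subseteq J$. For $r\notin J'$, Lemma A.1 applied to $(Y^0,E^r)$ shows that $\Pi^\perp e_r$ vanishes on $J'$. The symmetric matrix $\Pi^\perp$ therefore commutes with the coordinate projector $I_{J'}$.

It follows that $(\mathbb I-I_{J'})h^0\in\mathcal M$. By Step 1, $(\mathbb I-I_{J'})Y^0\in\mathcal R$. Its rows are multiples of $g^0$, so it is zero by (4). Thus $J'$ contains every unit active on $x^0$.

Likewise $I_{J'}Y^\mu\in\mathcal R$ for $\mu\ge1$. This matrix is nonzero by condition 1, and its rows are multiples of $g^\mu$. By (4) it is a nonzero multiple of $Y^\mu$. Thus $J'$ contains every unit active on $x^\mu$.

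*Step 3: the relations.* Each $T^\mu$ with $\mu\geq1$ is a relation, because $q\perp\mathcal M$. Conversely, let $Z$ be a rational relation supported on paths ending in $J$, and let $Y$ have rows $\operatorname{ev}Z_r$. Lemma A.1 applied to $(Y^0,Y)$ gives $Y_r=\sum a_\mu Y^\mu_r$ for $r\in J$. Both sides vanish outside $J$. If $\ell=1$, then $Y=Z$ and we are done.

Otherwise $D$ has a rational left inverse $L$. The rational tensor $y^\mu=\sum_rL_{\mu r}Z_r$ satisfies $\operatorname{ev}y^\mu=a_\mu g^\mu$. Lemma A.2 gives $y^\mu=a_\mu t^\mu$, so $a_\mu$ is rational. The tensor $Z-\sum a_\mu T^\mu$ is then rational and evaluates to zero, so it is zero. □

## B THE DECODER

### B.1 A Gap Between Relations and Non-Relations

**Lemma B.1.** *Let $F$ be a nonzero integer polynomial of degree at most $\Delta$, and let $\theta$ be uniform on $[-R,R]^p$ with $R\ge1$. For $0<u<1$, we have $\Pr(|F(\theta)|<u^\Delta)\le\Delta u$.*

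*Proof.* We induct on $p$. A nonzero integer constant has modulus at least 1. In general, let $F$ have degree $j$ in $\theta_1$. Its leading coefficient has degree at most $\Delta-j$, so it has modulus at least $u^{\Delta-j}$ except with probability $(\Delta-j)u$. Given the other variables, $\theta_1$ lies within $u$ of one of the $j$ complex roots with probability at most $ju$. Outside these two events, $|F|\ge u^\Delta$. □

Set $H=2^{N+1}NQ$. By the Schur complement formula,

$$F_Z(\theta):=\det\big([\Phi,\,h^0]^\top[\Phi,\,\operatorname{ev}_\theta Z]\big)=\det(\Phi^\top\Phi)\,\langle q,\operatorname{ev}_\theta Z\rangle. \tag{5}$$

Let $\mathcal F$ contain every nonzero polynomial of the form (5), where $1\le P<m$ and $T^0,\dots,T^P,Z$ range over *all* integer tensors with entries bounded by $H$. Add the linear forms $\langle(W_1)_r,z\rangle$ for nonzero $z\in\{-Q,\dots,Q\}^n$. This family does not depend on $\theta$ or on the data. It has at most $K=m(2H+1)^{N(m+1)}$ members, of degree at most $\Delta=2\ell m$.

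Take $u=\delta/(\Lambda\Delta K)$. By Lemma B.1 and Definition 2.2, with probability at least $1-2\delta$ the weights lie in the cube and $|F(\theta)|\ge u^\Delta$ for all $F\in\mathcal F$. We work on this event.

Let the inputs satisfy Assumption 2.1, which forces $P<m$. Proposition 2.3 shows that $F_{T^0}\not\equiv0$, so $q\ne0$ at the actual weights. Each $h^\mu$ has norm at most $M=NQR^\ell$, and therefore $\det(\Phi^\top\Phi)\|q\|\le M^{2m}$.

Put $\gamma=u^\Delta M^{-2m}$, and put $\alpha_\pi=\hat q_r\theta_\pi$ for each path $\pi$ ending at $r$. By (5), every integer $Z$ with $\|Z\|_\infty\le H$ satisfies

$$\langle\alpha,Z\rangle=0\ \text{ if }F_Z\equiv0,\qquad|\langle\alpha,Z\rangle|\ge\gamma\ \text{ otherwise.} \tag{6}$$

Moreover, $F_Z\equiv0$ exactly when $Z$ is a relation at algebraically independent weights. Proposition 2.3 thus identifies the first case.

### B.2 Proof of Theorem 2.4

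Let $\Gamma=\lceil2(N+1)H/\gamma\rceil$. The stated precision suffices to compute every $\alpha_\pi$ within $1/(2\Gamma)$, and hence an integer vector $a$ with $\|a-\Gamma\alpha\|_\infty\le1$.

**Finding the support.** Apply (6) to a single path. By Proposition 2.3, $|\alpha_\pi|\ge\gamma$ if $\pi$ ends in $J$, and $\alpha_\pi=0$ otherwise. We can therefore identify $J$ and discard the other paths.

**Finding the span.** We use the following guarantee (Lenstra et al., 1982, Props. 1.12 and 1.26). Given a basis of an integer lattice of rank at most $N$, LLL computes a reduced basis in polynomial time. If the lattice contains $P$ independent vectors of norm at most $\rho$, the first $P$ reduced vectors have norm at most $2^{(N-1)/2}\rho$.

Apply it to the lattice of vectors $(Z,\langle a,Z\rangle)$ with $Z$ integer. The tensors $T^1,\dots,T^P$ are independent by condition 3. Since $\langle\alpha,T^\mu\rangle=0$, their lattice vectors have norm at most $2NQ$. So at least $P$ reduced vectors have norm at most $H$.

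Any lattice vector of norm at most $H$ satisfies

$$\Gamma|\langle\alpha,Z\rangle|\le H+\|Z\|_1\le(N+1)H<\Gamma\gamma.$$

By (6) and Proposition 2.3, its tensor $Z$ lies in $\mathcal T=\operatorname{span}\{T^1,\dots,T^P\}$. Exactly $P$ reduced vectors therefore have norm at most $H$, and they give a rational basis of $\mathcal T$.

**Separating the memories.** View $T^\mu$ as the matrix $d^\mu t^{\mu\top}$. After transposing if necessary, condition 3 lets us write it as $b^\mu c^{\mu\top}$, with the $b^\mu$ independent and the $c^\mu\in\mathbb Z^s$ nonzero and pairwise non-parallel. The algorithm selects an orientation in which the columns of the matrices in $\mathcal T$ span $P$ dimensions.

Let $U=2Q^2+2$, $z=(U^i)_{0\le i<s}$ and $z'=(U^{si})_{0\le i<s}$. For $\mu\ne\nu$, consider

$$\langle c^\mu,z\rangle\qquad\text{and}\qquad\langle c^\mu,z\rangle\langle c^\nu,z'\rangle-\langle c^\nu,z\rangle\langle c^\mu,z'\rangle.$$

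Each is the value at $U$ of a nonzero integer polynomial whose coefficients are bounded by $2Q^2$. Neither vanishes, because the leading term dominates.

The map $A_z:Z\mapsto Zz$ is thus a bijection from $\mathcal T$ to $\operatorname{span}\{b^\mu\}$. The operator $A_z^{-1}A_{z'}$ has eigenvectors $T^\mu$, with distinct rational eigenvalues $\langle c^\mu,z'\rangle/\langle c^\mu,z\rangle$. Factoring its characteristic polynomial and solving linear systems gives each $T^\mu$ up to scale, in polynomial time.

Any nonzero fibre along the input index is a multiple of $x^\mu$. Rescale it to a primitive integer vector $y$. The fibre passes through a first-layer unit $r$ that is active on $x^\mu$, so the correct sign of $y$ makes $\langle(W_1)_r,y\rangle$ positive. This linear form belongs to $\mathcal F$, so its sign is visible at our precision. □

**Remark B.2 (Trained Weights).** Standard Gaussian weights are diffuse with $R=O(\sqrt{\log(p/\delta)})$ and $\Lambda=(2R)^p$. Now train all $p$ weights of the network on fixed batches. At each point, a step agrees with one of at most $2^s$ maps $\theta\mapsto\theta-\eta\nabla\mathcal L_i(\theta)$, one for each assignment of the $s$ gates in the batch.

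If $\eta\|\nabla^2\mathcal L_i\|\le1/2$ on the cube, each map has a 2-Lipschitz inverse on its image. On the event that all iterates stay in the cube, a step thus multiplies $\Lambda$ by at most $2^{s+p}$. Restricting to the first $\ell$ layers does not increase $\Lambda$. So $\log\Lambda$ grows at most linearly in the number of steps.

## C GAUSSIAN LAYERS

### C.1 Zero Blocks and Matchings

Let $\ell=1$ and $u^\mu=x^\mu/\|x^\mu\|$. Suppose the Gram matrix of the normalized memories has spectrum in $[1/\kappa,\kappa]$. For a set of $b$ memories, the sum $\sum_\mu\phi(\langle w_r,u^\mu\rangle)$ has mean $b/\sqrt{2\pi}$ and is $\sqrt{\kappa b}$-Lipschitz in $w_r$. By Gaussian concentration, it vanishes with probability at most $e^{-b/(4\pi\kappa)}$. The rows are independent, so

$$\Pr(\text{a given }a\times b\text{ block of }D\text{ is zero})\le e^{-ab/(4\pi\kappa)}. \tag{7}$$

The pre-activations $\langle w_r,x^\mu\rangle$ have a joint density. If a square submatrix of $D$ contains a perfect matching, the corresponding minor of $\Phi$ is a nonzero polynomial in them. There are finitely many gate patterns, so almost surely

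$$\text{rows that can be matched to distinct active memories are independent in }\Phi. \tag{8}$$

### C.2 Proof of Proposition 2.5

(a) Consider the first $P+1$ rows, adding independent rows if $m\le P$. Let $a+b=P+1$ with $a,b\ge1$, and put $j=\min(a,b)$. There are at most $(P+1)^{2j}$ blocks of size $a\times b$, and $ab\ge j(P+1)/2$. By (7), the probability that any of these blocks is zero is at most

$$2\sum_{j=1}^{P}\Big((P+1)^2e^{-(P+1)/(8\pi\kappa)}\Big)^j,$$

which is exponentially small for large $P$.

Outside this event, Hall's theorem matches any $P$ of these rows to the memories. By (8), any $P$ of them are independent in $\Phi$. This gives $\mathcal M=\mathbb R^m$ when $m\le P$, and condition 2 when $m\ge P+1$.

Since $\|u^\mu\pm u^\nu\|^2\ge2/\kappa$, each pairwise angle $\vartheta$ is at distance at least $\sqrt{2/\kappa}$ from $0$ and $\pi$. A unit separates the pair with probability $\vartheta/\pi$, and is active on both with probability $(\pi-\vartheta)/(2\pi)$. A union bound over pairs gives conditions 1 and 3.

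(b) We use a facet-crossing argument; see Becchetti et al. (2026) for rank bounds based on this idea. Let $u^\mu$ be the normalized $h_{\ell-1}(x^\mu)$, and let $v$ be a standard Gaussian row. Fix a nonzero $c\in\mathbb R^P$, say with $c_1\ne0$. Write $v=\xi u^1+v_\perp$ and put $\tau=\sigma/(2P)$.

Consider the event that $0<|\xi|\le\tau$ and $|\langle v_\perp,u^\nu\rangle|>\tau$ for $2\le\nu\le P$. Each of these inner products has standard deviation at least $\sigma$, so the event has probability at least $(\tau/2)(1/2)$. The reflection $\xi\mapsto-\xi$ preserves the event and changes only the gate of the first memory. Hence

$$\Pr\Big(\sum_\mu c_\mu\mathbf 1[\langle v,u^\mu\rangle>0]\ne0\Big)\ge\frac\tau8=\frac{\sigma}{16P}.$$

Until $D$ has rank $P$, each new row raises its rank with at least this probability. By a Chernoff bound, each half of the rows has rank $P$ except with probability $\delta/3$.

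If a $P\times P$ submatrix $D_I$ is invertible, then $\det\Phi_I$, with the gates fixed, is a nonzero polynomial in $W_\ell$. Indeed, setting all rows of $W_\ell$ equal to $v$ gives $\det D_I\prod_\mu\langle v,h_{\ell-1}(x^\mu)\rangle$. So both halves of $\Phi$ almost surely have rank $P$ as well, which gives conditions 2 and 3. Condition 1 fails with probability at most $Pe^{-m\sigma/(2\pi)}\le\delta/3$. □

## D PROOFS ON STORAGE AND PLASTICITY

Almost surely the entries of $W$ are algebraically independent over $\mathbb Q$, and we assume so. The *support* of a subspace $V$ is the set $I$ of coordinates on which some element of $V$ is nonzero. We identify $V$ with its restriction to $I$, and use the notation $W[Y]$ of App. A.

### D.1 Every Direction Has Few Relations

**Lemma D.1.** *Let $V$ be any subspace of dimension $k\ge1$ with support $I$. It may depend on $W$. Then $\mathcal R_V=\{Y\in\mathbb Q^{I\times n}:W[Y]\perp V\}$ has dimension at most $|I|-k$.*

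*Proof.* We use the first-order argument for spaces of matrices of bounded rank (Flanders, 1962). Take a basis $Y_1,\dots,Y_t$ of $\mathcal R_V$, and let $A(W')$ have columns $W'[Y_i]$. This matrix is linear in $W'$, and its minors are polynomials over $\mathbb Q$. Its rank is therefore maximal at $W'=W$. Call this rank $\rho$, and choose $L_1,L_2$ with $L_1^\top A(W)L_2=\mathbb I_\rho$.

Let $A(W)c=0$, and choose $v\in V$ nonzero on all of $I$. Then $v^\top A(W)=0$. For every $W'$, maximality of the rank gives

$$0=\det\big([L_1,v]^\top A(W+\varepsilon W')[L_2,c]\big)=\varepsilon\,v^\top A(W')c+O(\varepsilon^2).$$

With $Y=\sum c_iY_i$, this says $\sum_rv_r\langle w'_r,Y_r\rangle=0$ for all $W'$. Hence $Y=0$. Rational independence implies real independence, so $c=0$. The $t$ columns of $A(W)$ are thus independent and orthogonal to $V$, which gives $t\le|I|-k$. □

### D.2 The Learner Cannot Choose a Degenerate Support

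Let $s=\lceil C_0\sqrt{P\log m}\rceil$ for a large absolute constant $C_0$. Taking $C$ large ensures $2s<P$. Call the memories *typical* for $W$ if $\operatorname{rank}D_I\ge P-2s$ for the support $I$ of every nonzero subspace orthogonal to $\mathcal M$.

**Lemma D.2.** *The memories are typical with probability at least $3/4$.*

*Proof.* After scaling to unit variance, the input coordinates are independent, centred and bounded by $\sqrt3$. The singular values of the scaled $n\times P$ data matrix lie within $C_1(\sqrt P+t)$ of $\sqrt n$ except with probability $2e^{-t^2}$ (Vershynin, 2018, Thm. 4.6.1). For $P\le cn$, they thus lie in $[\sqrt n/2,2\sqrt n]$ with probability at least $11/12$. Condition on such data. Then App. C.1 applies with $\kappa=16$.

*Supports are large.* Suppose some $P-s$ rows of $\Phi$ are dependent. By (8) and Hall's theorem, $D$ has an $a\times(P+1-a)$ zero block with $1\le a\le P-s$. There are at most $m^aP^{a-1}\le m^{2a}$ such blocks. By (7), this has probability at most

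$$\sum_{a\ge1}\big(m^2e^{-s/(64\pi)}\big)^a\le\frac1{12}.$$

Outside this event, every nonzero vector orthogonal to $\mathcal M$ has more than $P-s$ nonzero entries.

*Large sets of gate rows have high rank.* We adapt the coordinate argument of Odlyzko (1988). In a fixed subspace of $\mathbb R^P$ of codimension at least $s$, some $s$ coordinates are determined by the others.

Write the normalized pre-activations of one unit as $\xi/4+\zeta$, where $\xi$ is standard Gaussian and $\zeta$ is an independent centred Gaussian with covariance at most $16\,\mathbb I$. Except with probability $e^{-s/2}$, the squares of $\zeta$ on the chosen coordinates sum to at most $64s$. At least $s/2$ of them are then at most $128$.

Condition on $\zeta$ and on the other coordinates of $\xi$. The chosen gates are now independent, and at least $s/2$ of them take each value with probability at least an absolute constant $p_0>0$. So a row of $D$ lies in the subspace with probability at most

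$$e^{-s/2}+(1-p_0)^{s/2}\le e^{-c_1s}$$

for an absolute $c_1>0$, since $s$ is large.

If some $P-s$ rows have rank below $P-2s$, then at least $s$ of them lie in the span of their predecessors. Each such span has codimension at least $s$. A union bound over the rows and these positions gives probability at most $m^P2^Pe^{-c_1s^2}\le1/12$. Outside the three exceptional events, the memories are typical. □

### D.3 Proof of Theorem 3.1

(a) Fix $W$ and a $k$-dimensional $V$ with support $I$. Its list consists of all typical tuples whose representations are orthogonal to $V$. By Lemma D.2, it remains to count them.

There are at most $2^{PG}$ choices of $D$. For each choice that occurs in the list, select a set $\mathcal B$ of $P-2s$ columns that are independent on $I$. Define

$$\mathcal E_\mu=\{z\in\mathbb Q^n:\ d^\mu_Iz^\top\in\mathcal R_V\}.$$

These spaces depend only on $W$, $V$ and $D$. By (1), every listed tuple with gates $D$ has $x^\mu\in\mathcal E_\mu$.

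The spaces $d^\mu_I\otimes\mathcal E_\mu$ for $\mu\in\mathcal B$ form a direct sum inside $\mathcal R_V$. By Lemma D.1,

$$\sum_{\mu\in\mathcal B}\dim\mathcal E_\mu\le m-k=w+P.$$

A subspace of dimension $j$ contains at most $2^{j\lambda}$ grid points, since some $j$ coordinates determine its elements. The other $2s$ memories have at most $2^{2sn\lambda}$ values. The list therefore has size at most

$$2^{PG+(w+P+2sn)\lambda}\le2^{w\lambda+E},$$

where we used $P\le cn$.

(b) Fix $W$ and the protector's randomness. The protector can output at most $2^S$ subspaces, and each tuple has probability $2^{-nP\lambda}$. Using the count above and averaging, its success probability is at most

$$\tfrac14+2^{S+w\lambda+E-nP\lambda}.$$

If this is at least $1/2$, then $S\ge(nP-w)\lambda-E-2$. Together with $S\ge0$, this is the claim.

(c) Choose integers $0\le j_\mu\le n$ with $\sum_\mu j_\mu=\min(w,nP)$. Let $\bar x^\mu$ be $x^\mu$ with its first $j_\mu$ coordinates set to zero. Store the remaining coordinates and the true gates $d^\mu$. This takes at most $(nP-w)_+\lambda+PG+1$ bits.

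From these bits and $W$, form the vectors

$$\operatorname{diag}(d^\mu)W\bar x^\mu\qquad\text{and}\qquad\operatorname{diag}(d^\mu)We_i\quad(i\le j_\mu).$$

There are at most $P+w=m-k$ of them, and their span contains every $h^\mu=\operatorname{diag}(d^\mu)Wx^\mu$. Any $k$-dimensional subspace orthogonal to them is a valid $V$. □
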